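\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}

\title{The optimal proportional retention is U-shaped in the Cram\'er--Lundberg dividend problem with exponential claims and capital injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An insurer in the Cram\'er--Lundberg model pays dividends, may either cover a deficit at unit cost $k\in(1,\infty]$ or go bankrupt, and continuously adjusts a proportional reinsurance treaty. Premiums follow the expected value principle, and the reinsurer's loading exceeds the insurer's. For exponential claims and all values of the parameters, we determine the shape of the optimal retention. Reinsurance is bought on at most one interval of surplus levels, which lies strictly between zero and the dividend barrier. On this interval the retention first strictly decreases and then strictly increases, one of the two phases being possibly absent. Reinsurance is used above a critical value of $k$ and not below it, and we find the limit of this value as the discount rate vanishes. The assumption on the claims cannot be dropped: for every bounded claim density with compact support in $(0,\infty)$, suitable large loadings and a small discount rate produce arbitrarily many reinsurance intervals in the problem without injections.
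\end{abstract}

\section{Introduction}

This paper studies how an insurer's demand for reinsurance depends on its capital. The surplus follows the Cram\'er--Lundberg model. Shareholders receive dividends, and when a claim leaves a deficit they either cover it at a proportional cost or let the company go bankrupt. The company keeps only a fraction of each claim, the \emph{retention}, and may change this fraction as the surplus moves. Aljaberi, Khedher and Mnif \cite{AKM} considered this combination of controls. They derived a Hamilton--Jacobi--Bellman (HJB) equation and gave first-order conditions for a constant retention when claims are exponential. For uniform claims they computed a retention that rises with the capital. We ask what shape the optimal retention really has.

In the diffusion approximation the answer is explicit, and the retention is nondecreasing \cite{HT,TZ}. For compound Poisson claims, Schmidli \cite{S01,S08} characterised the retention that minimises the ruin probability. Azcue and Muler \cite{AM05,AM14} proved that the dividend problem has an optimal stationary policy of band type. In these works the retention is a pointwise optimiser in a nonlocal equation. Its behaviour at small and at large capital has been studied for the ruin problem \cite{S08}. To our knowledge its global shape has been accessible only numerically, even for exponential claims; see also \cite{PT}. Without reinsurance, injections limited by bankruptcy were treated by Gajek and Kuci\'nski \cite{GK} and by Avram, Goreac, Li and Wu \cite{AGLW}; see also \cite{AGAS}. For exponential claims, \cite{AGLW} shows that it is optimal to cover deficits up to a level $a$ and to pay dividends at a barrier $b$, with $b=0$ when capital is cheap. Miao \cite{Miao} recently proved barrier optimality for exponential claims in renewal models, again without reinsurance.

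Our main result, Theorem~\ref{th:main}, gives the global shape of the retention for exponential claims and continuous revision of the treaty. It holds for all loadings $0<\eta_1<\eta_2$, all discount rates $q>0$ and all injection costs $k\in(1,\infty]$. The case $k=\infty$ is the problem of \cite{AM05}. The insurer buys no reinsurance near zero or near the barrier, and it reinsures on at most one interval in between. There the retention falls and then rises. In particular, it is never monotone unless it is constant. Theorem~\ref{th:cost} shows that the dichotomy of \cite{AGLW} gains a third regime: reinsurance is used once $k$ passes a second threshold. If $1+\eta_2<(1+\eta_1)^2$, this threshold tends, as $q\to0$, to
\begin{equation}\label{eq:kstar}
k_*=1+\eta_2\Big(1-\frac{1+\eta_2}{(1+\eta_1)^2}\Big)^{-(1+\eta_1)} .
\end{equation}
Otherwise reinsurance is never used. Theorem~\ref{th:bounded} shows that no such shape theorem holds for general claims. For bounded claim densities with compact support in $(0,\infty)$, such as the one in \cite{AKM}, there can be arbitrarily many reinsurance intervals. These examples have $k=\infty$, large loadings and small $q$.

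Exponential claims usually reduce an HJB equation to an ordinary differential equation. Here they do not, because the retention changes the rate of the exponential kernel. The Hamiltonian is also not concave in the retention, so the optimiser can jump. The main difficulty is to show that reinsurance, once abandoned, is not taken up again at a higher surplus. We express the gain from reinsurance through one Laplace transform, which records all purchases at lower surplus levels, and we show that these purchases act in a definite direction. Solving the HJB equation as an initial value problem follows \cite{S01,S08}, and the form of the injection rule comes from \cite{GK,AGLW}.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:value} constructs the value function. Section~\ref{sec:shape} contains the results for exponential claims, Section~\ref{sec:bounded} treats bounded claims, and Section~\ref{sec:conc} concludes.

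\section{Problem formulation}\label{sec:problem}

Claims $U_1,U_2,\dots$ are independent copies of a positive random variable $U$ with a bounded density and finite mean. They arrive at the jump times $\tau_i$ of an independent Poisson process. We choose the unit of time so that its rate is $1$; for a general rate $\lambda$, replace $q$ below by $q/\lambda$. Given loadings $0<\eta_1<\eta_2$, put
\[
c=(1+\eta_1)\E U,\qquad p=(1+\eta_2)\E U,\qquad d=p-c>0 .
\]
With retention $\alpha$, the net premium rate is $c(\alpha)=p\alpha-d$. As in \cite{AKM}, it must be nonnegative, so $\alpha\in[\underline\alpha,1]$ with $\underline\alpha=d/p$.

\begin{definition}
An \emph{admissible policy} consists of a predictable retention $\alpha_t\in[\underline\alpha,1]$ and adapted nondecreasing c\`adl\`ag processes $L$ (dividends) and $I$ (injections), with $L_{0-}=I_{0-}=0$ and $\E\int_{[0,\infty)}\e^{-qt}\dd I_t<\infty$. When $k=\infty$ we require $I=0$.
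\end{definition}

The surplus and the bankruptcy time are
\[
X_t=x+\int_0^tc(\alpha_s)\dd s-\sum_{\tau_i\le t}\alpha_{\tau_i}U_i-L_t+I_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
For $q>0$ and $k\in(1,\infty]$, the value function is
\[
v(x)=\sup\ \E\int_{[0,\tau)}\e^{-qt}(\mathrm{d}L_t-k\dd I_t),\qquad x\ge0 ,
\]
the supremum being taken over admissible policies. Thus the treaty may be revised at any time, and we do not impose the renewal dates of \cite{AKM}. The largest deficit that is covered is part of the decision, as in \cite{AGLW} and \cite[Section~4]{AKM}.

\begin{definition}
Let $a,b\ge0$, and let $\alpha^*:[0,b]\to[\underline\alpha,1]$ be Borel with $\inf c(\alpha^*)>0$. The \emph{$(\alpha^*,a,b)$ policy} pays out all surplus above $b$ and uses the retention $\alpha^*(X_{t-})$. It restores the surplus to $0$ after a deficit of at most $a$, and accepts bankruptcy after a larger one.
\end{definition}

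Between claims, the path of this policy is obtained by inverting $x\mapsto\int_0^x\mathrm{d}y/c(\alpha^*(y))$, so the policy is well defined.

\section{The value function}\label{sec:value}

We first give a verification lemma and solve the HJB equation as an initial value problem. We then specialise to exponential claims and identify $a$ and $b$.

\subsection{The HJB equation}

Write $\mathcal L_\alpha\phi(x)=c(\alpha)\phi'(x)+\E\phi(x-\alpha U)-(1+q)\phi(x)$.

\begin{lemma}\label{le:verif}
Let $\phi\in C^1[0,\infty)$ be positive. Extend it by $\phi(y)=(\phi(0)+ky)^+$ for $y<0$, which means $0$ if $k=\infty$. Assume that $1\le\phi'\le k$ and $\mathcal L_\alpha\phi\le0$ on $[0,\infty)$ for all $\alpha\in[\underline\alpha,1]$. Then $v\le\phi$.

If also $\phi'(b)=1$ and $\mathcal L_{\alpha^*(x)}\phi(x)=0$ on $[0,b]$, then the $(\alpha^*,\phi(0)/k,b)$ policy earns $\phi(x)$ for $x\in[0,b]$.
\end{lemma}

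\begin{proof}
An injection $i$ and a dividend $l$ that move the surplus from $y$ to $y+i-l\ge0$ change $\phi$ by at most $ki-l$. At time $\tau$, redefine $X_\tau$ as the surplus before any dividend or injection. By the change of variables formula,
\[
\e^{-q(t\wedge\tau)}\phi(X_{t\wedge\tau})+\int_{[0,t]\cap[0,\tau)}\e^{-qs}(\mathrm{d}L_s-k\dd I_s)
\]
is a local supermartingale whose initial value is at most $\phi(x)$. It is bounded below by an integrable variable, so it is a supermartingale. Since $\phi\ge0$, we get $v\le\phi$. Under the stated policy it is a bounded martingale starting at $\phi(x)$, and $\phi(X_\tau)=0$ on $\{\tau<\infty\}$.
\end{proof}

\begin{proposition}\label{pr:ivp}
Let $a\ge0$. Put $V(0)=1$ and $V(y)=(1+y/a)^+$ for $y<0$, which means $0$ if $a=0$. There is a unique increasing extension $V=V_a\in C^1[0,\infty)$ such that $u=V'$ satisfies
\begin{equation}\label{eq:ivp}
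u(x)=\min_{\underline\alpha<\alpha\le1}\frac{(1+q)V(x)-\E V(x-\alpha U)}{c(\alpha)},\qquad x\ge0 .
\end{equation}
We have $qV\le cu\le(1+q)V$, and every minimiser satisfies $c(\alpha)\ge qc/(1+q)$. Both $V_a$ and $u_a$ depend continuously on $a>0$, locally uniformly on $[0,\infty)$.
\end{proposition}

\begin{proof}
Restrict the minimum to $c(\alpha)\ge qc/(1+q)$. The right-hand side is then Lipschitz in $V$ for the supremum norm on $(-\infty,x]$. Picard iteration and Gronwall's inequality give existence, uniqueness and continuous dependence. As long as $V$ increases, the numerator lies between $qV$ and $(1+q)V$. Hence $u$ stays positive, the bounds hold, and the omitted values of $\alpha$ are never minimisers.
\end{proof}

From now on $\alpha^*(x)$ denotes the largest minimiser in \eqref{eq:ivp}.

\subsection{The levels $a$ and $b$ for exponential claims}

In this subsection and in Section~\ref{sec:shape}, $U$ is exponential. We choose the unit of money so that $\E U=1$. It is convenient to use $s=1/\alpha$ and to put
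\begin{gather*}
\theta=p-1-q,\qquad w(x)=d+\frac{qV(x)}{u(x)},\qquad \rho(w,s)=\frac{s(\theta-ws)}{p-ds},\\
M(x,s)=V(x)-\E V(x-U/s)=\int_{(-\infty,x]}\e^{-s(x-y)}\dd V(y),\\
h(x,s)=-\mathcal L_{1/s}V(x)=\big(w(x)-p/s\big)u(x)+M(x,s).
\end{gather*}
Then $h(x,s)\ge0$ for all $s\ge1$. The set $S(x)=\{s\ge1:h(x,s)=0\}$ consists of the reciprocals of the minimisers in \eqref{eq:ivp}. It has a closed graph and stays in a compact subset of $[1,p/d)$.

By \eqref{eq:ivp}, $u$ is locally Lipschitz. Since $M_x=u-sM$, wherever $u'$ exists we have
\begin{equation}\label{eq:hx}
h_x+sh=(ws-\theta)u-(p/s-d)u' .
\end{equation}
If $x>0$ is such a point and $s\in S(x)$, then $h=h_x=0$, because $h(\cdot,s)\ge0$. Therefore
\begin{equation}\label{eq:uw}
u'=-\rho(w,s)u,\qquad w'=q+(w-d)\rho(w,s),\qquad s\in S(x).
\end{equation}

\begin{lemma}\label{le:concave}
We have $S(0)=\{1\}$, and $b=b_a:=\inf\{x\ge0:w(x)\ge\theta\}$ is finite. If $b>0$, then $au(0)<1$, we have $u'<0$ and $w'\ge q$ almost everywhere on $[0,b]$, and $S(x)=\{1\}$ for all $x\le b$ close to $b$.
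\end{lemma}

\begin{proof}
The function $sM(0,s)$ equals $(1-\e^{-sa})/a$, or $s$ if $a=0$. It increases in $s$, so $sh(0,s)$ is strictly increasing and $S(0)=\{1\}$. Thus
\begin{equation}\label{eq:u0}
cu(0)=q+M(0,1).
\end{equation}
Suppose $w(0)<\theta$. Then $M(0,1)=(p-w(0))u(0)>u(0)$, and in particular $au(0)<1$.

Let $b'>0$ be the first point at which $ws\ge\theta$ for some $s\in S(x)$. By \eqref{eq:uw}, $u'<0$ and $w'\ge q$ almost everywhere before $b'$. Hence $b'<\infty$. For $0<x\le b'$, integration by parts gives
\[
N(s):=sM(x,s)-u(x)=\int_0^x\e^{-st}\big(-u'(x-t)\big)\dd t+\e^{-sx}\big(sM(0,s)-u(0)\big).
\]
The last bracket is positive and increasing for $s\ge1$, so $-N'\le xN$. If $s\in S(x)$ and $s>1$, then $sh=(sw-p+1)u+N$ vanishes together with its derivative in $s$. Hence $w\le x(\theta+q-sw)$. Since $V(x)\ge xu(x)$, we also have $w\ge d+qx$. It follows that
\[
x(\theta-ws)\ge d\qquad\text{whenever } s\in S(x),\ s>1 .
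\]
At $b'$, the inequality $ws\ge\theta$ can therefore hold only with $s=1$, so $b'=b$. The same bound gives $S(x)=\{1\}$ when $w(x)>\theta-d/b$.
\end{proof}

\begin{proposition}\label{pr:value}
For each $k\in(1,\infty]$ there is $a\ge0$ such that, with $V=V_a$ and $b=b_a$,
\[
v(x)=V(x)/u(b)\quad(0\le x\le b),\qquad v(x)=v(b)+x-b\quad(x>b).
\]
The function $v$ is concave, $a=v(0)/k$, and the $(\alpha^*,a,b)$ policy is optimal.
\end{proposition}

\begin{proof}
If $k=\infty$, take $a=0$. Let $k<\infty$. The map $a\mapsto b_a$ is continuous, because $w_a$ depends continuously on $a$ and has slope at least $q$ until it reaches $\theta$. Moreover $q/c\le u_a(b_a)\le u_a(0)\le(1+q)/c$. So some $a>0$ satisfies $ka\,u_a(b_a)=1$.

Let $\phi=V/u(b)$ on $(-\infty,b]$, continued with slope $1$. On the negative axis it has the form required in Lemma~\ref{le:verif}. By Lemma~\ref{le:concave} it is concave on $[0,\infty)$, with $1\le\phi'\le k$. Now form $h$ and $w$ from $\phi$. Identity \eqref{eq:hx} gives $h_x+sh=ws-\theta\ge0$ for $x>b$ and $s\ge1$, so $h$ stays nonnegative beyond $b$. Lemma~\ref{le:verif} applies.
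\end{proof}

\section{The shape of the optimal retention for exponential claims}\label{sec:shape}

The \emph{reinsurance region} is
\[
\cR=\{x\in[0,b]:\alpha^*(x)<1\}=\{x\in[0,b]:h(x,1)>0\}.
\]
It is an open subset of $(0,b)$. In the next three subsections, $a\ge0$ is any number with $b=b_a>0$. Then $\kappa:=\theta-d=c-1-q$ is positive.

\subsection{The retention inside the reinsurance region}

We use Laguerre's form of the rule of signs \cite[Part~V, Chapter~1]{PS}. The Laplace transform of a nonzero signed measure with at most $n$ sign changes has at most $n$ zeros, counted with multiplicity, in the interior of its interval of convergence. (Multiply by $\e^{st_1}$, where $t_1$ is a point of sign change, differentiate, and apply Rolle's theorem.)

\begin{proposition}\label{pr:U}
On $\cR$ the minimiser in \eqref{eq:ivp} is unique and continuously differentiable. On each component of $\cR$, its derivative has at most one zero, and at a zero it passes from negative to positive values.
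\end{proposition}

\begin{proof}
Fix $x\in\cR$. Then
\[
h_s(x,s)=\int_{(-\infty,x]}(x-y)\e^{-s(x-y)}\big(pu(x)\dd y-\mathrm{d}V(y)\big).
\]
The function $V$ vanishes to the left of $-a$ and is concave on $[-a,x]$. So the measure in brackets has at most two sign changes, and $h_s(x,\cdot)$ has at most two positive zeros. Consequently $h(x,\cdot)$ has at most one local minimum, and $h_{ss}>0$ there.

Thus $S(x)=\{s(x)\}$, and $s(\cdot)$ is continuous on $\cR$ because its graph is closed. By \eqref{eq:uw}, $u$ is $C^1$ on $\cR$, and by the implicit function theorem so is $s(\cdot)$. Identity \eqref{eq:hx} becomes
\begin{equation}\label{eq:hx2}
h_x+sh=(p/s-d)\,u\,\big[\rho(w,s(x))-\rho(w,s)\big].
\end{equation}
Differentiate in $s$ at $s=s(x)$ and use $s'=-h_{xs}/h_{ss}$. This gives
\begin{equation}\label{eq:sprime}
s'=\frac{uZ}{s(p-ds)h_{ss}},\qquad Z=p\theta-ws(2p-ds).
\end{equation}
At a zero of $Z$ we have $s'=0$, and hence $Z'=-w's(2p-ds)<0$. So $Z$ has at most one zero on a component, where it passes from positive to negative values. Finally, $\alpha^*=1/s$.
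\end{proof}

It remains to prove that there is only one component.

\subsection{Points where reinsurance starts}

Put $K=M(\cdot,1)$ and
\[
T(x,s)=pu(x)-s\int_0^\infty\e^{-st}K(x-t)\dd t,\qquad \sigma(w)=\frac{p(\theta-w)}{cw}.
\]
Since $K$ vanishes to the left of $-a$, $T$ is defined for all real $s$. Fubini's theorem gives
\[
s\big(h(x,s)-h(x,1)\big)=(s-1)T(x,s).
\]
Hence $T(x,\cdot)\ge0$ on $[1,\infty)$ when $x\in[0,b]\setminus\cR$, while $T(x,s(x))<0$ when $x\in\cR$. We call $x\notin\cR$ an \emph{entry point} if it is a limit of points of $\cR$ lying to its right.

\begin{lemma}\label{le:entry}
If $x$ is an entry point, then $x>0$, and there is $s\in[1,\sigma(w(x))]$ with $T(x,s)=0$ and $T_s(x,s)\ge0$.
\end{lemma}

\begin{proof}
The function $\e^yh(y,1)$ is positive on $\cR$ and vanishes elsewhere on $[0,b]$. So it has a positive derivative at some points $x_n\in\cR$ with $x_n\downarrow x$. We have
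\[
\rho(w,s)-\rho(w,1)=\frac{(s-1)\,w\,(\sigma(w)-s)}{p-ds},
\]
so \eqref{eq:hx2} with $s=1$ gives $s(x_n)<\sigma(w(x_n))$. A limit point $s$ of $s(x_n)$ lies in $[1,\sigma(w(x))]$ and satisfies $T(x,s)\le0$. Since $T(x,\cdot)\ge0$ on $[1,\infty)$, we obtain $T=0$ and $T_s\ge0$. Finally, $K$ is nondecreasing on $(-\infty,0]$, so $T(0,s)\ge pu(0)-K(0)=w(0)u(0)>0$. Thus $x\neq0$.
\end{proof}

We now compute $T$ outside $\cR$. Let $Y=V-K$, so that $Y'=K$ and $K'=u-K$. Consider the measure $c\dd K+(\kappa K-qY)\dd y$. On $(0,\infty)$ it has density $-h(y,1)$. On $(-a,0)$ it has density $g(y+a)/a$, where
\[
g(t)=c-1+\e^{-t}-qt.
\]
If $a=0$, it has instead an atom of mass $c$ at $0$. The integral of $\e^{sy}$ against this measure over $(-\infty,x]$ is therefore $F_x(s)=F(s)-H_x(s)$, where
\[
F(s)=\frac1a\int_0^a\e^{-st}g(a-t)\dd t\quad(F\equiv c\text{ if }a=0),\qquad H_x(s)=\int_0^x\e^{sy}h(y,1)\dd y .
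\]
Let $P(s)=cs^2-\kappa s-q$. Since $P(0)<0$ and $P(1)=1$, its roots satisfy $r_-<0<r_+<1$. Integration by parts gives, for all real $s$,
\begin{equation}\label{eq:parts}
sF_x(s)=\e^{sx}\big(csK(x)-qY(x)\big)-P(s)\int_{-\infty}^x\e^{sy}K(y)\dd y .
\end{equation}
For $x\in[0,b]\setminus\cR$ we have $K=(p-w)u$ and $qV=(w-d)u$. Substituting in \eqref{eq:parts}, we obtain
\begin{equation}\label{eq:key}
P(s)T(x,s)=s^2\e^{-sx}F_x(s)-u(x)\,Q(w(x),s),
\end{equation}
where
\[
Q(w,s)=pq+n(w)s-cws^2,\qquad n(w)=c(p-1)-(1+q)w .
\]

Next we record some properties of $Q$. Put
\[
w_0=d+\frac{qc}{1+q}\le w(0),\qquad D(w)=q+\frac{(w-d)(\theta-w)}{c},
\]
and let $w\in[w_0,\theta)$. Comparing powers of $s$ shows that
\begin{equation}\label{eq:Q}
\Big(s-\frac{\theta-w}{c}\Big)Q+D\,Q_w=w\big(\sigma(w)-s\big)P(s),\qquad Q(w_0,s)=\frac{c^2s^2}{1+q}-pP(s).
\end{equation}
Taking $s=\sigma(w)$ gives $Q(w,\sigma(w))=p\theta D/w>0$. By concavity in $s$, $Q>0$ for $0\le s\le\sigma(w)$. Taking $s=r_\pm$ gives
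\begin{equation}\label{eq:Qroots}
\frac{Q(w,r_\pm)}{r_\pm^2}=\frac{c^2}{1+q}\exp\int_{w_0}^w\frac{(\theta-\omega)/c-r_\pm}{D(\omega)}\dd\omega .
\end{equation}

For a function $f$ of $s$, let $\Delta f$ denote $f$ minus the affine function that agrees with $f$ at $r_-$ and $r_+$. Define
\[
A(w,\cdot)=\Delta\log\frac{Q(w,s)}{s^2},\qquad \Lambda=A-\Delta\log F,\qquad E_x=-\Delta\log\Big(1-\frac{H_x}{F}\Big).
\]
Here $F>0$, as Lemma~\ref{le:history} below shows. The function $A$ is explicit and does not depend on $a$. The term $E_x$ carries the effect of reinsurance at levels below $x$. By \eqref{eq:Q} and \eqref{eq:Qroots},
\begin{equation}\label{eq:A}
A_w=\frac{w(\sigma(w)-s)P(s)}{D\,Q},\qquad A_s=\int_{w_0}^w\frac{\mathrm{d}\omega}{D(\omega)}-\chi(w,s),\qquad \chi=\frac{n(w)+2pq/s}{Q(w,s)} .
\end{equation}

Let $x\in[0,b)\setminus\cR$ and $1\le s\le\sigma(w(x))$. By \eqref{eq:key}, $F_x$ is positive at $s$ and at $r_\pm$. The function $\log\big(uQ/(s^2\e^{-sx}F_x)\big)$ vanishes at $r_\pm$, so $\Delta$ leaves it unchanged. Since $\Delta$ annihilates affine functions, we conclude that
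\begin{equation}\label{eq:main}
\Lambda(w(x),s)+E_x(s)=\log\Big(1-\frac{P(s)T(x,s)}{s^2\e^{-sx}F_x(s)}\Big)\le0 .
\end{equation}
The equality in \eqref{eq:main} also holds in a neighbourhood of $s$.

\subsection{Two inequalities}

The first lemma gives the sign of $E_x$ and of its derivative.

\begin{lemma}\label{le:history}
\leavevmode
\begin{enumerate}
\item $F$ is positive and log-convex. On $[1,\infty)$, the function $\Delta(1/F)$ is nondecreasing and nonnegative, and it is positive if $a>0$.
\item If $\cR$ meets $(0,x)$, $s\ge1$ and $F_x(s)>0$, then $E_x(s)>0$ and $E_x'(s)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The case $a=0$ is trivial. Let $a>0$, and put $G=aF$ and $m=1-\e^{-a}$. The function $g$ decreases, and $g(a)=c(1-au(0))>0$ by \eqref{eq:u0} and Lemma~\ref{le:concave}. So $G$ is positive, decreasing and log-convex.

By \eqref{eq:parts} at $x=0$, we have $G(r_\pm)=c\,(m+r_\mp(a-m))$. Hence the affine interpolant of $1/G$ is $(m+s(a-m))/B$, where
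\[
B=G(r_+)G(r_-)/c=cam-m(a-m)-qa(a-m).
\]
Direct integration gives $G(1)=(c-1)m+a\e^{-a}-q(a-m)$. Therefore
\[
B-aG(1)=m^2-a^2\e^{-a}>0,
\]
because $2\sinh(a/2)>a$. This says that $1/G(1)>a/B$, that is, $\Delta(1/G)(1)>0$.

Now write
\[
\frac1{G(s)}=\frac{s}{1-\e^{-sa}}\cdot\frac1{\bar g(s)},
\]
where $\bar g(s)$ is the mean of $g(a-t)$ under the density proportional to $\e^{-st}$ on $[0,a]$. The first factor is increasing and convex. The second is increasing, since $g(a-t)$ increases in $t$. For $s\ge1$ we thus get
\[
\Big(\frac1G\Big)'(s)\ge\frac1{G(1)}\Big(1-\frac{a\e^{-a}}m\Big)\ge\frac{a-a^2\e^{-a}/m}{B}\ge\frac{a-m}B .
\]
So $\Delta(1/G)$ is nondecreasing on $[1,\infty)$.

2. Let $\ell$ be the affine interpolant of $1/F$. It is positive and nondecreasing on $[r_-,\infty)$. The function $H_x$ is positive, increasing and strictly convex, and hence so is $H_x\ell$ on this half-line. By part 1, $H_x\ell\le H_x/F<1$ at $s$. So $\psi=-\log(1-H_x\ell)$ is defined and strictly convex on $[r_-,s]$. Since $s>r_+$, both $\Delta\psi$ and its derivative are positive at $s$.

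The function $-\log(1-H_x/F)$ agrees with $\psi$ at $r_\pm$. By part 1, its value and its derivative at $s$ are at least those of $\psi$.
\end{proof}

The second lemma concerns only the explicit function $A$. Put $\Omega(w)=A_s(w,\sigma(w))$.

\begin{lemma}\label{le:explicit}
Let $w\in[w_0,\theta)$ satisfy $\sigma(w)\ge1$ and $\Omega(w)\ge0$. Then $\Omega'(w)>0$, and $A_s(w,s)\ge\Omega(w)$ for $1\le s\le\sigma(w)$.
\end{lemma}

\begin{proof}
Introduce
\[
z=\frac{w-d}\kappa,\qquad y=\frac w\theta,\qquad j=\frac{1+q}c,\qquad \beta=\frac{1+q}p,\qquad z_0=\frac{w_0-d}{\kappa}=\frac q{j\kappa}.
\]
Then $0<\beta<j<1$ and $\theta(1-y)=\kappa(1-z)$. The condition $\sigma\ge1$ reads
$y\le\frac pc(1-y)=\frac{1-j}{1-\beta}(1-z)$. Hence
\[
z\le y\le1-z,\qquad z\le\tfrac12,\qquad \frac{\mathrm{d}y}{\mathrm{d}z}=\frac{1-y}{1-z}\le1 .
\]
We have $D=\kappa\,\delta(z)$, where $\delta(z)=jz_0+(1-j)z(1-z)$. We also have
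\[
Q(w,\sigma)=\frac{p\kappa\delta}{y},\qquad n=p\kappa\big[1-\beta+\beta(1-z+z_0)\big],\qquad \frac{2pq}{\sigma}=\frac{2cqy}{1-y}=\frac{2p\kappa\beta z_0y}{1-y}.
\]
Therefore $\chi(w,\sigma)=\Pi/\delta$ and
\[
\Omega=\int_{z_0}^z\frac{\mathrm{d}\zeta}{\delta(\zeta)}-\frac{\Pi}{\delta(z)},\qquad\text{where}\quad \Pi=(1-\beta)y+\beta\Pi_1,\quad \Pi_1=y(1-z)+z_0\frac{y(1+y)}{1-y}.
\]

\emph{Step 1: $z_0$ is small.} Put $t=(1-z)/z\ge1$ and $t_0=(1-z_0)/z_0$. For $z_0\le\zeta\le z$ we have $\delta(z)/\delta(\zeta)\le z(1-z)/(\zeta(1-\zeta))$. Thus $\Omega\ge0$ and $y\geq z$ give
\[
z(1-z)\log\frac{t_0}t\ \ge\ \Pi\ \ge\ z\min\Big\{1,\ 1-z+z_0\frac{1+z}{1-z}\Big\}.
\]
Since $(1+z)/(1-z)^2=(t+3+2/t)/t\ge5.8/t$, this yields
\[
t_0\ge t\,\e^{1+\mu/t}\ge\e^2\mu,\qquad \mu=\min\{1,\,5.8\,z_0\}.
\]
If $z_0\ge1/7$, then $t_0\le6$ while $\e^2\mu>6.1$, which is impossible. So $1/z_0>\max\{7,1+\e t\}$. Treating $t\le3$ and $t\ge3$ separately, we obtain
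\begin{equation}\label{eq:z0}
\frac1{z_0}>t+3+\frac3t\ \ge\ t+3+\frac5{2t}+\frac1{2t^2}=\frac{2-z^2}{2z(1-z)^2}.
\end{equation}

\emph{Step 2: $\Omega'>0$.} With primes now denoting derivatives in $z$, we have $\Omega'=(1-\Pi')/\delta+\Pi\delta'/\delta^2$ and $\delta'\ge0$. It is enough to show that $\Pi_1'<1$. Now
\[
1-\Pi_1'=2y-\frac{z_0}{1-z}\Big(\frac2{1-y}-1+y\Big).
\]
For fixed $z$, the right-hand side is concave in $y$. At $y=z$ and $y=1-z$ it equals, respectively,
\[
2z-z_0\frac{2-(1-z)^2}{(1-z)^2}\qquad\text{and}\qquad 2(1-z)-z_0\frac{2-z^2}{z(1-z)} .
\]
Both values are positive, by \eqref{eq:z0} and $z\le1/2$.

\emph{Step 3: $\chi(w,s)\le\chi(w,\sigma)$ for $1\le s<\sigma$.} By \eqref{eq:A}, this inequality is equivalent to
\[
\frac{2pq}{s\sigma}\le\chi(w,\sigma)\big(cw(s+\sigma)-n\big),
\]
so it suffices to treat $s=1$. By \eqref{eq:z0}, $1/z_0>t+2+1/t=1/(z(1-z))$. Hence $\delta\le z(1-z)\le\Pi$, that is, $\chi(w,\sigma)\ge1$. Since $cw\sigma\ge c(\theta-w)$,
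\[
cw(1+\sigma)-n\ \ge\ (1+q)w-cq=cq\Big(\frac{y(1-z)}{z_0(1-y)}-1\Big).
\]
The right-hand side is at least $2cqy/(1-y)=2pq/\sigma$ provided that $(1-z)/z_0\ge2+(1-y)/y$. This holds because $(1-y)/y\le t$ and $(2+t)/(1-z)=t+3+2/t<1/z_0$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let the claims be exponential, and let $0<\eta_1<\eta_2$, $q>0$ and $k\in(1,\infty]$. Let $(\alpha^*,a,b)$ be the optimal policy of Proposition~\ref{pr:value}. Either $\alpha^*\equiv1$ on $[0,b]$, or there are $0<x_1<x_2<b$ and $x_0\in[x_1,x_2]$ such that:
\begin{enumerate}
\item $\alpha^*=1$ on $[0,x_1]\cup[x_2,b]$, and $\underline\alpha<\alpha^*<1$ on $(x_1,x_2)$;
\item $\alpha^*$ is continuously differentiable on $(x_1,x_2)$, with negative derivative on $(x_1,x_0)$ and positive derivative on $(x_0,x_2)$.
\end{enumerate}
In particular, $\alpha^*$ can jump only at $x_1$ and $x_2$.
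\end{theorem}

\begin{proof}
Assume $\cR\ne\emptyset$. Then $x_1=\inf\cR$ is an entry point, so $x_1>0$. Also $\sup\cR<b$ by Lemma~\ref{le:concave}. In view of Proposition~\ref{pr:U}, we only have to show that $\cR$ is an interval.

Suppose it is not. Then there is an entry point $x_3>x_1$, and $\cR$ meets $(0,x_3)$. Put $w_1=w(x_1)$ and $w_3=w(x_3)$, so that $w_1<w_3$. Let $s_1\in[1,\sigma(w_1)]$ and $s_3\in[1,\sigma(w_3)]$ be given by Lemma~\ref{le:entry}. We have $E_{x_1}=0$, and Lemma~\ref{le:history} applies to $E_{x_3}$. Hence \eqref{eq:main} and its derivative in $s$ give
\begin{equation}\label{eq:three}
\Lambda(w_1,s_1)=0,\qquad \Lambda(w_3,s)<0\ \ \text{for }1\le s\le\sigma(w_3),\qquad \Lambda_s(w_3,s_3)<0 .
\end{equation}

Consider
\[
\varphi(w)=\Lambda\big(w,\min\{s_1,\sigma(w)\}\big),\qquad w_1\le w\le w_3 .
\]
By \eqref{eq:three}, $\varphi(w_1)=0>\varphi(w_3)$. The function $\sigma$ is decreasing. By \eqref{eq:A}, $\varphi$ is nondecreasing as long as $\sigma(w)\ge s_1$, and afterwards $\varphi'(w)=\Lambda_s(w,\sigma(w))\,\sigma'(w)$. So there is $w_2\in(w_1,w_3)$ with
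\[
\Lambda_s(w_2,\sigma(w_2))>0 .
\]

Since $\log F$ is convex, $(\Delta\log F)'$ is nonnegative and nondecreasing on $[1,\infty)$. In particular $\Omega(w_2)>0$. By Lemma~\ref{le:explicit}, $\Omega$ then increases on $[w_2,w_3]$, and
\[
A_s(w_3,s_3)\ge\Omega(w_3)>\Omega(w_2).
\]
Because $s_3\le\sigma(w_2)$, it follows that $\Lambda_s(w_3,s_3)>\Lambda_s(w_2,\sigma(w_2))>0$. This contradicts \eqref{eq:three}.
\end{proof}

\subsection{Dependence on the cost of capital}

Fix $\eta_1,\eta_2$ and $q$. Let $k_1=\inf\{k:b>0\}$ and $k_2=\inf\{k:\cR\ne\emptyset\}$, with $\inf\emptyset=\infty$. Clearly $k_1\le k_2$.

\begin{theorem}\label{th:cost}
Let the claims be exponential.
\begin{enumerate}
\item For $k<k_1$, all surplus is paid out and no reinsurance is bought. For $k_1<k<k_2$, the barrier is positive and no reinsurance is bought. For $k>k_2$, reinsurance is bought on an interval.
\item If $1+\eta_2\ge(1+\eta_1)^2$, then $\cR=\emptyset$ for all $q$ and $k$.
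\item If $1+\eta_2<(1+\eta_1)^2$, then $k_2\to k_*$ as $q\to0$, with $k_*$ as in \eqref{eq:kstar}. For fixed $k\in(k_*,\infty)$ and all small $q$, the retention is continuous on $[0,b]$, so that $x_1<x_0<x_2$.
\end{enumerate}
\end{theorem}

The condition in part 3 is the classical one under which proportional reinsurance can increase the adjustment coefficient for exponential claims \cite{HS}.

\begin{proof}
1. The level $a=v(0)/k$ is strictly decreasing in $k$. By \eqref{eq:u0}, $w(0)$ increases with $a$. So if $b>0$ for one cost, then $b>0$ for every larger cost.

Suppose that $\cR\ne\emptyset$ for a finite cost $k$. Then $\Lambda(w_1,s_1)=0$, as in \eqref{eq:three}. Since $a\e^{sa}F(s)=\int_0^a\e^{st}g(t)\dd t$, Lemma~\ref{le:history} gives
\[
\partial_a\,\Delta\log F(s)=\frac{g(a)}a\,\Delta(1/F)(s)>0,\qquad s\ge1,
\]
for all $a>0$ with $b_a>0$. Also $F\to c$ as $a\to0$. For any larger cost we therefore have $\Lambda(w_1,s_1)>0$, and $w$ still takes the value $w_1$ on $[0,b]$. If $\cR$ were then empty, every $E_x$ would vanish, contradicting \eqref{eq:main}.

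2. Here $p\ge c^2$. Since $w>d$, we get $\sigma(w)<p(c-1)/(cd)\le1$. By Lemma~\ref{le:entry} there is no entry point.

3. Fix $k<\infty$ and let $q\to0$. Divide $V$, $K$ and $T$ by $u(b)$, so that $V=v$ on $[0,b]$.

Starting from $0$, one may inject a large fixed amount and then pay dividends at the constant rate $\eta_1-\varepsilon$, without reinsurance. The survival probability is then close to $1$. Hence $\liminf qv(0)\ge\eta_1$, and $a\to\infty$. By \eqref{eq:u0}, $cv'(0)=qv(0)+k(1-\e^{-a})>c$ for small $q$, so $b>0$. Then $qv(b)=\kappa<\eta_1$, and so $qv\to\eta_1$ uniformly on $[0,b]$.

Put $r=1-1/c$, and let $x_1=b$ if $\cR=\emptyset$. On $[-a,0]$ we have $K(y)=k(1-\e^{-y-a})$. On $[0,x_1]$ we have $cv'=qv+K$ and $K'=-rK+qv/c$. Hence, uniformly on $[0,x_1]$,
\[
K(x)=1+(k-1)\e^{-rx}+o(1),\qquad v'(x)=1+\frac{k-1}c\,\e^{-rx}+o(1).
\]
It follows that $T=T_*+o(1)$ uniformly on $[0,x_1]\times[1,\infty)$, where $T_*$ is formed from these limits and from $K=k$ on $(-\infty,0]$. The limit of $K$ is nonincreasing, so
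\[
T_*(x,s)\ge T_*(x,1)=\eta_2-(k-1)\big[(c-p/c)\e^{-rx}-(c-1)\e^{-x}\big].
\]
The bracket has maximum $(1-p/c^2)^c$, attained where $\e^{-x/c}=1-p/c^2$.

If $k<k_*$, then $T>0$ on $[0,x_1]\times[1,\infty)$ for small $q$, and $\cR=\emptyset$ by Lemma~\ref{le:entry}. Now let $k>k_*$, and suppose that $\cR=\emptyset$ along a sequence $q\to0$. Then $v'(b)=1$ forces $b\to\infty$. So $T(x,1)<0$ at some point of $[0,b]$, which is a contradiction. Together with part 1, this proves $k_2\to k_*$.

Finally, let $k>k_*$. Since $T_*(0,1)>0$, there is $\varepsilon>0$ such that, for small $q$, we have $x_1\ge\varepsilon$ and $K'\le-\varepsilon$ on $(0,\varepsilon)$. Also $K'<0$ on $(0,b)$, because $K\ge(p-w)v'>v'$. For $\varepsilon\le x\le b$ and $s\ge1$, it follows that
\[
\e^{sx}T_s(x,s)=-\int_{-a}^x(x-y)\e^{sy}K'(y)\dd y\ \ge\ \frac{\varepsilon^2x}2-k(x+a)a\e^{-a}>0
\]
once $a$ is large. A jump of $\alpha^*$ at $x_i$, $i\in\{1,2\}$, would give $T(x_i,s)=0$ for some $s>1$. Then $T(x_i,1)<0$, which is impossible because $x_i\notin\cR$.
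\end{proof}

\begin{remark}
Jumps do occur for other parameters. Take $k=\infty$, fix $\eta_1$, and let $q\to0$ and $d\to0$. As above, on bounded parts of $[0,x_1]$ we get $K(x)\to\e^{-rx}$, $w\to0$ and
\[
T(x,s)\to\frac{s\e^{-sx}-r\e^{-rx}}{s-r}.
\]
For each $x>0$ this limit is negative when $s$ is large. Hence $\cR\ne\emptyset$ eventually, and $x_1\to0$. Then $T(x_1,1)\to1$, so $\alpha^*(x_1+)<1$.
\end{remark}

\section{Bounded claims}\label{sec:bounded}

The numerical study in \cite{AKM} uses claims that are uniform on $[0.1,0.9]$. For such laws, the number of reinsurance intervals has no bound that is uniform in the parameters.

\begin{theorem}\label{th:bounded}
Let $U$ have a bounded density with compact support in $(0,\infty)$, and let $k=\infty$. For every $N$ there are $0<\eta_1<\eta_2$, $q>0$ and $b>0$ such that the $(\alpha^*,0,b)$ policy is optimal for every initial surplus in $[0,b]$, and the set $\{x\in[0,b]:\alpha^*(x)<1\}$ has at least $N$ components.
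\end{theorem}

\begin{proof}
Choose the unit of money so that the support has maximum $1$, and let $m>0$ be its minimum. Take $a=0$, $p=c\sqrt{\log c}$ and $q=c^{-N-3}$, and let $c\to\infty$. Then $\underline\alpha\to1$. Below, constants do not depend on $c$.

We claim that, for $0\le n\le N+2$, $0<\varepsilon<1$ and large $c$,
\begin{equation}\label{eq:stairs}
u\le Cc^{-n-1}\ \text{ on }[n,N+3],\qquad u\ge C_\varepsilon^{-1}c^{-n-1}\ \text{ on }[0,n+1-\varepsilon].
\end{equation}
By Proposition~\ref{pr:ivp}, $1\le V\le2$ on $[0,N+3]$ and
\[
\E\big[V(x)-V(x-\underline\alpha U)\big]\le cu(x)\le qV(x)+V(x)-V(x-1).
\]
The right-hand inequality gives the upper bounds by induction on $n$. For the lower bounds, consider the event $\underline\alpha U>1-\varepsilon/4$, whose probability is bounded away from zero. Let $x\le n+1-\varepsilon$. On this event there are two possibilities. If $x-\underline\alpha U<0$, then $V(x)-V(x-\underline\alpha U)\ge1$; this is always the case when $n=0$. Otherwise $[x-\underline\alpha U,x]$ contains a subinterval of $[0,n-\varepsilon/2]$ of length $\varepsilon/4$, and the induction hypothesis applies there. This proves \eqref{eq:stairs}.

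Since $u\ge qV/c\to\infty$ as $x\to\infty$, the function $u$ has a global minimiser $b$. By \eqref{eq:stairs}, $b>N+3/2$ for large $c$. Lemma~\ref{le:verif}, applied to $V/u(b)$, shows that the $(\alpha^*,0,b)$ policy is optimal on $[0,b]$.

For $x>1$ we have
\[
\partial_\alpha\mathcal L_\alpha V(x)=pu(x)-\E\big[U\,u(x-\alpha U)\big].
\]
At $x=n+1/2$, with $1\le n\le N+1$, the bounds \eqref{eq:stairs} give $u(x-\alpha U)\le C'c\,u(x)<pu(x)$. So $\alpha=1$ is the only optimiser at these points.

Suppose that $\alpha^*=1$ on all of $[n+1/2,n+3/2]$, for some $1\le n\le N$. On this interval $\E[U\,u(x-U)]\le pu(x)$, and therefore
\[
cu'(x)=(1+q)u(x)-\E u(x-U)\ge-pu(x)/m .
\]
Thus $u(n+3/2)/u(n+1/2)\ge\exp(-\sqrt{\log c}/m)$. By \eqref{eq:stairs} this ratio is $O(1/c)$, which is a contradiction for large $c$. Each of these $N$ intervals therefore contains a point where $\alpha^*<1$.
\end{proof}

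\section{Conclusion}\label{sec:conc}

With exponential claims and a continuously revised proportional treaty, the optimal retention is either identically $1$ or U-shaped, with full retention near zero and near the dividend barrier. Reinsurance is used only when equity is expensive enough, and \eqref{eq:kstar} gives the critical cost in the limit of small discount rates. For the bounded claims of Theorem~\ref{th:bounded}, the retention can leave and return to $1$ arbitrarily often.

Our examples of this last behaviour need large loadings, and we do not know whether it persists when $\eta_1$ is fixed. We have also not determined which other claim laws give a single reinsurance interval, or whether the U-shape survives when the treaty can be changed only at fixed dates.

\end{document}
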